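# A RESIDUAL BIAS-CORRECTION GAP IN THE ITERATION COMPLEXITY OF CLIPPED ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis shows that, after an initial transient, Adam's bias correction leaves the order of its discounted regret unchanged. We determine what the transient costs the optimizer. We study the same method: vector-form clipped Adam with exponentially distributed step scaling and a uniformly sampled model-EMA output. Let $A^2$ bound the second moment of the gradient oracle, let $\Delta$ bound the initial gap, and put $K=\Delta\lambda^{1/2}\varepsilon^{-3/2}$. When $K$ and $A/\varepsilon$ exceed absolute constants, the dimension-free complexity of reaching $(\lambda,\varepsilon)$-stationarity with the best constant hyperparameters is
$$\Theta\big(A^2\varepsilon^{-2}\,(K+\log(A/\varepsilon))\big).$$
The previous bound had $A^3\varepsilon^{-3}\log(A/\varepsilon)$ as its second term. Our lower bound holds for every tuning and with exact gradients. Cancelling the correction factors through the learning rate removes the logarithm, so retaining them is strictly worse when $K=o(\log(A/\varepsilon))$. We also show that, at the step size prescribed by the regret analysis, a sinusoidal learning-rate modulation of any fixed small amplitude and suitable period can keep the worst-case error at $\Omega(A)$ as $\beta_1\to1$.

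## 1 INTRODUCTION

The discounted-to-nonconvex conversion (DTNC) turns regret bounds for an online learner into stationarity guarantees for an optimizer (Cutkosky et al., 2023; Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024). Its first applications to Adam (Kingma & Ba, 2015) absorbed the bias-correction factors into other parameters. Anonymous (2026) retains them and recovers the usual regret order once a valley-shaped coefficient sequence has been passed. The resulting iteration bound, given in full in Appendix I of that paper, has order
$$\Delta\lambda^{1/2}A^2\varepsilon^{-7/2}+A^3\varepsilon^{-3}\log(A/\varepsilon).$$

That work proves that the valley obstructs a particular summation argument, and asks whether Adam really pays for it. We ask this about the iteration complexity. A cost sequence with large regret would not settle the matter: it need not be the gradient sequence of any objective, and another tuning might avoid the loss.

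We prove matching bounds for the optimally tuned vector-form method (Theorem 7.1). For $K$ and $A/\varepsilon$ above absolute constants, the second term can be lowered to $A^2\varepsilon^{-2}\log(A/\varepsilon)$, and no constant hyperparameters improve the resulting sum. With the correction absorbed, the second term disappears. If only $\varepsilon$ tends to zero, the difference is of lower order, in agreement with Anonymous (2026). If instead $A$ grows while $\Delta,\lambda,\varepsilon$ stay fixed, corrected Adam needs $\Theta(A^2\log A)$ iterations and the absorbed version needs $O(A^2)$.

The main tool is a realization lemma. It turns a cost sequence satisfying one linear condition per round into an objective that is fixed before the random step lengths are drawn. On such an objective, the large early steps caused by bias correction carry Adam uphill, and it then spends the rest of the run descending.

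The lemma also addresses the other difficulty identified by Anonymous (2026), monotonicity of the effective step sizes. Theorem 7.2 shows that the stationarity guarantee of that paper does not extend even to all schedules within one percent of its constant learning rate.

## 2 RELATED WORK

**Adam and bias correction.** Ahn & Cutkosky (2024) obtain the leading term above, plus $A^3\varepsilon^{-3}$, for uncorrected clipped Adam. Nguyen (2025) and Xie et al. (2026) relax the coupling between the decay parameters, also without correction. Nguyen (2025) includes a regret lower bound on a prescribed cost sequence. Liu (2026) retains the correction and removes clipping for coordinate-wise Adam, at complexity $\varepsilon^{-13/2}$. The correction's effect on early step sizes has been studied empirically by St John (2021), Kosson et al. (2024) and Laing & Orvieto (2025).

**Lower bounds and pathological dynamics.** The order $\lambda^{1/2}\varepsilon^{-7/2}$ is known to be necessary with noisy gradients (Zhang & Cutkosky, 2024) and with exact ones (Kornowski, 2026). We do not claim that order as new. We derive it directly for Adam so that our theorem is self-contained throughout its parameter range. The logarithmic term cannot follow from a bound for general algorithms, since the absorbed method avoids it.

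Daniilidis & Drusvyatskiy (2020) construct Lipschitz functions with uphill subgradient trajectories. Altering gradients near the queries of a deterministic method is a standard lower-bound device (see Jordan et al., 2023), as is revealing a fresh coordinate at each query (see Carmon et al., 2020). We combine these devices and use the fresh coordinates to record the random step lengths. Banman et al. (2022) study parametric resonance of momentum under covariate shift. In our resonance example the objective is fixed and the learning rate supplies the forcing.

## 3 BACKGROUND AND PRELIMINARIES

**Problems and stationarity.** A problem in $\mathcal P(A,\Delta)$ consists of a differentiable $F:\mathbb R^d\to\mathbb R$, for any finite $d$, with $F(0)-\inf F\le\Delta$, and an oracle satisfying
$$\mathbb E[g\mid x]=\nabla F(x),\qquad \mathbb E[\|g\|^2\mid x]\le A^2 .$$
The oracle uses fresh randomness at each call. The assumptions of Anonymous (2026) give $A=G+\sigma$. We call a problem *noiseless* if $F\in C^\infty$ and $g=\nabla F(x)$.

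The stationarity measure is
$$\|\nabla F(x)\|^{[\lambda]}:=\inf_{y:\ \mathbb Ey=x}\big\{\|\mathbb E\nabla F(y)\|+\lambda\mathbb E\|y-x\|^2\big\},$$
where $y$ is a random vector. For every unit vector $u$, the definition gives
$$\|\nabla F(x)\|^{[\lambda]}\ge\inf_{y\in\mathbb R^d}\big\{\langle u,\nabla F(y)\rangle+\lambda\|y-x\|^2\big\}.\tag{1}$$

### 3.1 Adam inside the conversion

Let $\beta_1,\beta_2\in(0,1)$, $D\in(0,\infty]$, and $\eta,\epsilon_0>0$, where $\epsilon_0$ is Adam's stabilizer. Write $\beta=\beta_1$, $\delta=1-\beta$ and $\delta_t=\delta/(1-\beta^t)$. Starting at $x_1=0$, the method queries $g_t$ at $x_t$ and sets
$$S_t=\sum_{s\le t}\beta^{t-s}g_s,\qquad b_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{s\le t}\beta_2^{t-s}\|g_s\|^2,$$
$$x_{t+1}=x_t-\rho_tc_tS_t,\qquad c_t=\min\Big\{\frac{\eta_t\delta_t}{\sqrt{b_t}+\epsilon_0},\ \frac{D}{\|S_t\|}\Big\}.\tag{2}$$
The $\rho_t$ are independent $\mathrm{Exp}(1)$ variables. The model EMA and the error are
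$$\bar x_t=\delta_t\sum_{s\le t}\beta^{t-s}x_s,\qquad \mathrm{Err}_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|^{[\lambda]}.$$
Up to an index shift, this is Algorithm 1 of Anonymous (2026) with its clipped Adam learner. We compare two schedules:

- **Retained correction:** $\eta_t=\eta$.
- **Absorbed correction:** $\eta_t=\eta(1-\beta_1^t)/\sqrt{1-\beta_2^t}$, with the rest of (2) unchanged.

Let $T_{\rm ret}$ and $T_{\rm abs}$ be the least $T$ for which some $(\beta_1,\beta_2,\eta,D,\epsilon_0)$ achieves $\mathrm{Err}_T\le\varepsilon$ on all of $\mathcal P(A,\Delta)$ under the respective schedule.

**Elementary facts.** Since $1/\delta_t=\sum_{j<t}\beta^j$, the sequence $\delta_t$ decreases, and
$$\max\{\delta,1/t\}\le\delta_t\le\delta+1/t,\qquad \delta_{kt}\ge\delta_t/k\quad(k\in\mathbb N).\tag{3}$$
If $Z$ is a nonzero, nonnegative linear combination of the $\rho_t$, then $\mathbb Ee^{-aZ}\le1/(a\mathbb EZ)$ for $a>0$. Markov's inequality with $a=20/\mathbb EZ$ gives
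$$\Pr(Z\le\mathbb EZ/20)\le e/20<1/7.\tag{4}$$
Multiplying $F,A,\Delta,\lambda,\varepsilon,\epsilon_0$ by a common factor preserves the iterates, $K$ and $A/\varepsilon$. In the lower-bound proofs we therefore take $A=10$.

## 4 FROM COST SEQUENCES TO OBJECTIVES

### 4.1 Two obstacles

**Obstacle 1: random scaling constrains the gradients.** For differentiable Lipschitz $F$ and $\rho\sim\mathrm{Exp}(1)$, integration by parts gives the identity of Zhang & Cutkosky (2024):
$$\mathbb E[F(x+\rho z)-F(x)]=\mathbb E\langle\nabla F(x+\rho z),z\rangle.\tag{5}$$
The gradient component along a step must therefore be truthful on average. The query points are also unknown when $F$ is chosen.

**Obstacle 2: large regret need not prevent stationarity.** The sequences that create regret oscillate, so their averages are small. An objective producing them tends to be approximately stationary exactly where it does so.

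### 4.2 Realization (resolving Obstacle 1)

**Definition 4.1 (Script).** A *script* consists of a Euclidean space $E\neq\{0\}$, vectors $\ell,v_1,\dots,v_T\in E$ and numbers $\kappa_1,\dots,\kappa_T>0$, such that $V_t=\sum_{s\le t}\beta^{t-s}v_s$ satisfies
$$\langle v_{t+1}-\ell,V_t\rangle=0\qquad(1\le t<T).\tag{6}$$
The *scripted run* is (2) with $g_t=v_t+\kappa_te_t$, where the $e_t$ are orthonormal and orthogonal to $E$.

Condition (6) says that each cost vector agrees with the linear function $\langle\ell,\cdot\rangle$ along the step just taken. In a scripted run the $c_t$ are deterministic, and they do not depend on the choice of the $e_t$.

**Lemma 4.2 (Realization).** *Fix the hyperparameters, a deterministic positive schedule, a script and $\tau\in(0,1)$. There are a finite rooted tree with levels $1,\dots,T$, orthonormal vectors $e_\nu\perp E$ and points $p_\nu$ indexed by its nodes, and a $C^\infty$ function $P$ on $E\oplus\mathrm{span}\{e_\nu\}$, with the following properties. For $\nu$ at level $t$, write $g_\nu=v_t+\kappa_te_\nu$ and $S_\nu=g_\nu+\beta S_{\mathrm{parent}(\nu)}$, with $S_\nu=g_\nu$ at the root.*

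1. *The root has $p_\nu=0$. For each child $\nu'$ of a node $\nu$, the vector $p_{\nu'}-p_\nu$ is a multiple of $S_\nu$.*
2. *We have $|P|\le\tau$. Wherever $\nabla P(x)\ne0$, there is a node $\nu$ such that $\|x-p_\nu\|\le\tau$ and $\nabla P(x)$ is within $\tau$ of the segment $[0,g_\nu-\ell]$.*
3. *With probability at least $1-\tau$, Adam with exact gradients of $\langle\ell,\cdot\rangle+P$ follows a branch $\nu_1,\dots,\nu_T$: for every $t$, $g_t=g_{\nu_t}$ and $\|x_t-p_{\nu_t}\|\le\tau$.*

On this event, the run is unchanged if $\langle\ell,\cdot\rangle$ is replaced by any function whose gradient is $\ell$ at the iterates. The proof is in Appendix A. It covers each possible step by short, thin cells. Each cell puts its own basis vector into the gradient, which separates the continuations of different histories.

### 4.3 Climbing and sliding (resolving Obstacle 2)

We use oscillating gradients to gain height, and spend that height on a slope that contains no stationary point.

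Given a script $(\ell^0,v_t^0,\kappa_t)$, a time $n$ and a slope $\mu>0$, append one coordinate and set
$$\ell=(\ell^0,-\mu),\qquad v_t=(v_t^0,-\mu\mathbf 1_{t>n}).$$
This is again a script, because the last coordinate of $V_t$ vanishes for $t\le n$. In its run, let $Y_t=\langle\ell^0,x_t\rangle$ be the height, and let $X_t$ and $\bar X_t$ be the appended coordinates of $x_t$ and $\bar x_t$. Then
$$X_{t+1}-X_t=\rho_tc_tU_t,\qquad U_t:=\mu\sum_{n<s\le t}\beta^{t-s}.$$

**Lemma 4.3 (Climb and slide).** *Let $\|\ell^0\|\le3$, $\|v^0_t\|^2+\kappa_t^2\le4$, $\mu\le10^{-6}$, $\Delta>0$ and $R\ge10^9\sqrt{\mu/\lambda}$. Suppose that, with probability at least $1/2$, the scripted run satisfies both of the following:*

- *$Y_t\ge-\Delta/4$ for $t\le n$, and $Y_t\ge\mu R$ for $n<t\le T$;*
- *$X_T\le R/2$, and $\bar X_t\ge4\cdot10^{-6}R$ for $4T/5\le t\le T$.*

*Then $\mathrm{Err}_T\ge\mu/40$ on some noiseless problem in $\mathcal P(10,\Delta)$.*

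The proof is in Appendix B.

## 5 CONSTRAINTS ON EVERY TUNING

In this section the correction is retained, $A=10$, $\varepsilon\le10^{-9}A$ and $K\ge10^{12}$. Set
$$\mu=100\varepsilon,\qquad r_0=\sqrt{\mu/\lambda},\qquad \gamma=\frac{\eta}{1+\epsilon_0},\qquad \xi=\min\Big\{\gamma\mu,\ D,\ \frac{D\mu}{\delta_T}\Big\}.$$
Thus $\mu\le10^{-6}$ and $\Delta/(\mu r_0)=K/1000\ge10^9$. The quantity $\xi$ is the order of Adam's speed on our slides.

Call the hyperparameters and horizon *successful* if $\mathrm{Err}_T\le\varepsilon$ on every noiseless problem in $\mathcal P(10,\Delta)$. Appendix C proves three necessary conditions.

**Proposition 5.1 (Minimum speed).** *Success implies $T\ge50$ and $\xi T>\Delta/(8\mu)$.*

**Proposition 5.2 (Cost of the correction).** *Success implies*
$$\sum_{t=1}^T\min\{\delta_t,\mu\}<10^4\mu^2T.\tag{7}$$
*In particular, $\delta_T<10^4\mu^2$.*

**Proposition 5.3 (Maximum speed).** *Success implies $\xi\le Cr_0\mu^2$ for an absolute constant $C$.*

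Proposition 5.2 is the source of the logarithm. A two-periodic script makes Adam gain height of order $\min\{\gamma\delta_t,D\}$ in round $t$, and the first-moment correction forces $\delta_t\ge1/t$. Shrinking the learning rate does not help, because it slows the descent as much as the climb. The failing outputs lie in the last fifth of the run, so the penalty does not come from occasionally returning an early iterate.

## 6 A MATCHING UPPER BOUND

**Proposition 6.1.** *Let $0<\varepsilon\le A$ and choose*
$$\delta=\Big(\frac{\varepsilon}{54A}\Big)^2,\qquad \beta_2=\beta_1,\qquad \epsilon_0=A,\qquad D=\eta=\sqrt{\frac{\delta\varepsilon}{220\lambda}}.$$
*Then $\mathrm{Err}_T\le\varepsilon$ on all of $\mathcal P(A,\Delta)$ in each of these cases:*

1. *the correction is absorbed and $\delta T\ge\max\{801K,1\}$;*
2. *the correction is retained and $\delta T\ge\max\{801K,\log(1/\delta)\}$.*

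The proof, in Appendix D, is an energy argument based on (5). It charges the transient once, through $\sum_t\eta_t\delta_t$, rather than in each early round.

## 7 FINAL COMPLEXITY BOUNDS

**Theorem 7.1 (Tight complexity).** *Let $K=\Delta\lambda^{1/2}\varepsilon^{-3/2}\ge10^{12}$ and $\varepsilon\le10^{-9}A$. For the method of Section 3.1, with absolute implied constants,*
$$\boxed{T_{\rm ret}=\Theta\Big(\frac{\Delta\lambda^{1/2}A^2}{\varepsilon^{7/2}}+\frac{A^2}{\varepsilon^2}\log\frac A\varepsilon\Big),\qquad T_{\rm abs}=O\Big(\frac{\Delta\lambda^{1/2}A^2}{\varepsilon^{7/2}}\Big).}$$
*The lower bound holds already on noiseless problems.*

*Proof.* Proposition 6.1 gives both upper bounds. For the lower bound, normalize $A=10$ and take successful parameters.

Propositions 5.1 and 5.3 give
$$T>\frac{\Delta}{8C\mu^3r_0}=\Omega(K/\mu^2).$$
Proposition 5.2 and (3) give $T\ge1/\delta_T>10^{-4}\mu^{-2}$. Using (7) and $\mu\le10^{-6}$,
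$$10^4\mu^2T>\sum_{t=\lceil1/\mu\rceil}^T\frac1t\ge\log\frac{\mu T}2\ge\log\frac1{2\cdot10^4\mu}\ge\frac14\log\frac1\mu.$$
The larger of these two lower bounds on $T$ has the stated order. □

### 7.1 Consequences for non-monotone schedules

Anonymous (2026) bounds the quadratic and movement terms for any bounded schedule, but uses a constant learning rate to make the effective step sizes monotone. When $\epsilon_0\le G+\sigma$, the learning rate prescribed there has the form $\eta=aD/\sqrt\delta$ with $a\le1/2$. For a fixed ratio $(1-\beta_2)/\delta$, the factor $a$ stays bounded away from zero as $\delta\to0$, and the long-run error is $O(A\sqrt\delta+\lambda D^2/\delta^2)$.

**Theorem 7.2 (Resonance).** *Let $\beta_1,\beta_2\in(0,1)$, $\epsilon_0\le A$, $D<\infty$, and $\eta=aD/\sqrt\delta$ with $0<a\le1/2$. Let $N\ge4$ be an integer, let $2N\delta\le\theta\le1/2$, and run (2) with*
$$\eta_t=\eta\big(1-\theta\sin(2\pi t/N)\big).$$
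*There is a finite $\Delta$, independent of $T$, such that for every $\lambda>0$ and all sufficiently large $T$, some noiseless problem in $\mathcal P(A,\Delta)$ has*
$$\boxed{\mathrm{Err}_T\ge c\,a\,\theta A\,\min\Big\{N\sqrt\delta,\ \frac1{N\sqrt\delta}\Big\},}$$
*where $c>0$ is an absolute constant.*

The proof is in Appendix E. For $N=\lceil\delta^{-1/2}\rceil$ and $4\sqrt\delta\le\theta\le1/2$, the bound is $\Omega(a\theta A)$, however small $\delta$ and $D$ are.

Linear dependence on $\theta$ is the most that can occur beyond the constant-rate bound. On a given gradient sequence, the modulation changes each clipped increment by at most $\theta D$. It therefore changes each expected discounted regret by at most $\theta DA/\delta$, and the long-run DTNC bound by $O(\theta A)$.

## 8 DISCUSSION

Both difficulties identified by Anonymous (2026) reflect the behavior of the optimizer. The transient of the bias correction adds $A^2\varepsilon^{-2}\log(A/\varepsilon)$ to the optimally tuned complexity. This is smaller than the earlier bound by a factor $A/\varepsilon$, but constant hyperparameters cannot remove it. Small repeated violations of monotonicity can destroy the guarantee altogether.

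**Limitations.** We treat vector-form Adam with the output rule of Section 3.1, and make no claim about the coordinate-wise method. The hard objectives depend on the hyperparameters and on $T$, and their dimension and curvature are very large. The upper bound uses $\beta_1=\beta_2$ and a stabilizer of gradient scale, at which clipping is inactive. We do not determine the tight complexity when the stabilizer must be negligible. The constants are far from optimized, so the results concern orders of growth rather than default hyperparameters.

## A PROOF OF LEMMA 4.2 (REALIZATION)

Put $\tau'=\tau/(4T)$ and $W=\max_t(\|v_t-\ell\|+\kappa_t)$.

**Step 1 (one cell).** Choose smooth functions $\zeta,\chi_0:\mathbb R\to[0,1]$ such that:

- $\zeta$ has compact support in $(-\frac12,\frac12)$, equals $1$ on $[-\frac{1-\tau'}2,\frac{1-\tau'}2]$, and satisfies $|\zeta'|\le4/\tau'$;
- $\chi_0$ equals $1$ on $(-\infty,-2]$, equals $0$ on $[-1,\infty)$, and satisfies $|\chi_0'|\le2$.

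For $J\ge1$, take the standard logarithmic cutoff $\chi(r)=\chi_0(J^{-1}\log r)$, with $\chi(0)=1$. It equals $1$ for $r\le q:=e^{-2J}$, vanishes for $r\ge e^{-J}$, and satisfies $r|\chi'(r)|\le2/J$.

For a unit vector $u$, a vector $w\perp u$ with $\|w\|\le W$, and $h>0$, write $x_\perp=x-\langle u,x\rangle u$ and define
$$\varphi_{u,w,h}(x)=\langle w,x\rangle\,\zeta(\langle u,x\rangle/h)\,\chi(\|x_\perp\|/h).$$
This function is smooth, supported in the ball of radius $h$, and bounded by $Wh$. Since $|\langle w,x\rangle|\le W\|x_\perp\|$,
$$\|\nabla\varphi_{u,w,h}-\zeta\chi w\|\le4We^{-J}/\tau'+2W/J.$$
Fix $J$ so large that this is at most $\tau$ and $q\le\tau'/2$. The gradient equals $w$ on the *core*
$$\{x:\ |\langle u,x\rangle|\le(1-\tau')h/2,\ \ \|x_\perp\|\le qh\}.$$

**Step 2 (the tree).** The scripted step lengths $L_t=\rho_tc_t\|S_t\|$ are exponential variables with deterministic positive means. Choose $0<L_-<L_+$ such that each lies in $[L_-,L_+]$ with probability at least $1-\tau'$. For a small $h\le L_-$, set $h_t=hq^{T-t}$.

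Place the root at $0$. Give each node $\nu$ at level $t<T$ one child $\nu'$ for every $L\in h_{t+1}\mathbb Z\cap[L_-/2,2L_+]$, and set
$$u_{\nu'}=S_\nu/\|S_\nu\|,\qquad p_{\nu'}=p_\nu-Lu_{\nu'}.$$
This gives property 1. By (6) and orthogonality of the $e_\nu$, we have $g_{\nu'}-\ell\perp u_{\nu'}$. At the root, choose any unit $u_\nu\perp g_\nu-\ell$. Define
$$P(x)=\sum_\nu\varphi_{u_\nu,\ g_\nu-\ell,\ h_{\mathrm{level}(\nu)}}(x-p_\nu).$$

**Step 3 (disjoint supports).** The cells of siblings lie in disjoint slabs. Let $\nu\ne\nu'$ be non-siblings with $\mathrm{level}(\nu)\ge\mathrm{level}(\nu')$, and let $\pi$ be the parent of $\nu$. Then $\pi$ is not a strict ancestor of $\nu'$, so $\langle p_{\nu'},e_\pi\rangle=0$. On the other hand,
$$|\langle p_\nu,e_\pi\rangle|\ge\frac{L_-}2\min_t\frac{\kappa_t}{\|S_t\|}>0,$$
and this bound is independent of $h$. For small $h$, all supports are therefore disjoint and $\max\{h,Wh\}\le\tau$. This gives property 2.

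**Step 4 (following a branch).** Since $L_t$ has a density, $L_t/h_{t+1}$ modulo $1$ converges in law to the uniform distribution as $h\to0$. For small $h$, it follows that with probability at least $1-4T\tau'=1-\tau$, every $L_t$ with $t<T$ lies in $[L_-,L_+]$ and within $(\frac12-\tau')h_{t+1}$ of $h_{t+1}\mathbb Z$.

On this event we prove $g_t=g_{\nu_t}$ and $\|x_t-p_{\nu_t}\|\le h_t$ by induction. Both hold at the root. If they hold through time $t$, the next step is $-L_tS_{\nu_t}/\|S_{\nu_t}\|$. Let $\nu_{t+1}$ be the child whose grid value is nearest to $L_t$. The component of $x_{t+1}-p_{\nu_{t+1}}$ along $u_{\nu_{t+1}}$ has size at most
$$h_t+(\tfrac12-\tau')h_{t+1}\le\tfrac12(1-\tau')h_{t+1}.$$
Its orthogonal component has size at most $h_t=qh_{t+1}$. Hence $x_{t+1}$ lies in that child's core, within $h_{t+1}$ of its center, and the gradient there is $\ell+(g_{\nu_{t+1}}-\ell)$. □

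## B PROOF OF LEMMA 4.3 (CLIMB AND SLIDE)

Let $M=10^6$. In the height and slide coordinates $(Y,X)$, define
$$\phi(X)=\mu\min\{M\max\{X,0\},R\},\qquad f(Y,X)=\max\{Y,\ \phi(X)-\Delta/2\}-\mu\min\{X,R\}.$$
Then $f(0,0)=0$, $f\ge-\Delta/2$, and $|\partial_Xf|\le M\mu\le1$ almost everywhere. For $R/M<X<R$ we have $\partial_Xf=-\mu$, whatever the value of $Y$.

On the assumed event, $f=Y-\mu X$ in a neighborhood of fixed radius around every scripted iterate. Indeed, $X_t=0$ and $Y_t\ge-\Delta/4$ for $t\le n$, while $Y_t\ge\mu R\ge\phi(X_t)$ and $X_t\le R/2$ afterwards.

Let $F_0$ be a symmetric mollification of $f$ at a sufficiently small radius, viewed as a function of $x$. Set $F=F_0+P$, with $P$ from Lemma 4.2 and $\tau$ sufficiently small. Then
$$\|\nabla F\|\le4+(5+\mu+\tau)\le10,\qquad F(0)-\inf F\le\Delta/2+2\tau\le\Delta.$$
With probability at least $1/4$, Adam follows the script and the assumed event holds.

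Nodes at levels at most $n$ have $X=0$, and their vectors $g_\nu-\ell$ have $X$-component $\mu$. At all other nodes that component is zero. Consequently,
$$-\partial_XF\ge-(M+2)\mu\ \text{ everywhere},\qquad -\partial_XF\ge\mu/2\ \text{ for }\ 2R/M\le X\le3R/4.$$
Since $\lambda(2R/M)^2\ge4M\mu$, inequality (1) gives $\|\nabla F(x)\|^{[\lambda]}\ge\mu/2$ whenever $4R/M\le X\le R/2$.

As $X_t$ is nondecreasing, this applies to all $\bar x_t$ with $t\ge4T/5$. Hence $\mathrm{Err}_T\ge\frac14\cdot\frac15\cdot\frac\mu2$. □

## C PROOFS FOR SECTION 5

In each construction, $\tau$ and the mollification radius are taken sufficiently small.

### C.1 Proof of Proposition 5.1

Use the script $E=\mathbb R$, $\ell=v_t=-\mu$, $\kappa_t=1$, and call the coordinate $X$. Let $R=\Delta/(2\mu)$, and let $F$ be $P$ plus a mollification of $-\mu\min\{X,R\}$. This is a noiseless problem in $\mathcal P(10,\Delta)$.

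We have $-\partial_XF\ge-\tau$ everywhere and $-\partial_XF\ge\mu/2$ for $X\le3R/4$. Since $\lambda(R/4)^2\ge\mu$, inequality (1) shows that the stationarity measure is at least $\mu/2$ on $\{X\le R/2\}$. The term $t=1$ alone gives $\mathrm{Err}_T\ge\mu/(2T)$, so success requires $T\ge50$.

Put $U_t=\mu/\delta_t$. In the scripted run $b_t\ge1$ and $\|S_t\|\ge\max\{1,U_t\}$, so $c_tU_t\le\xi$ and $\mathbb EX_T\le\xi T$. If $\xi T\le R/4$, Markov's inequality gives $X_T\le R/2$ with probability at least $1/2$. Then, with probability at least $1/4$, every $\bar x_t$ of the actual run lies in $\{X\le R/2\}$. This gives $\mathrm{Err}_T\ge\mu/8>\varepsilon$. □

### C.2 Proof of Proposition 5.2

Suppose that the parameters are successful and (7) fails. Let $n=\lfloor T/5\rfloor$ and $R=12\xi T$. Proposition 5.1 gives $T\le6n$ and $R\ge10^9r_0$.

**The script.** In $\mathbb R^2$, set
$$V_t^0=\big(-\tfrac12,\ (-1)^t\tfrac{\sqrt3}2\big),\qquad v_1^0=V_1^0,\qquad v^0_{t+1}=V^0_{t+1}-\beta V^0_t,$$
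with $\ell^0=(1+2\beta,0)$ and $\kappa_t=T^{-1/2}$. The $V_t^0$ are unit vectors, and consecutive ones have inner product $-1/2$. Therefore
$$\langle v^0_{t+1},V^0_t\rangle=-(\tfrac12+\beta)=\langle\ell^0,V^0_t\rangle,\qquad 1\le\|v^0_t\|^2\le3.$$
So (6) holds, and the height increases at every step:
$$Y_{t+1}-Y_t=(\tfrac12+\beta)\rho_tc_t.$$

Append the slide as in Section 4.3. Then $1\le\sqrt{b_t}\le3$ and $1+U_t^2\le\|S_t\|^2\le2+U_t^2$. It follows that
$$\hat c_t/3\le c_t\le\hat c_t,\qquad \hat c_t:=\min\{\gamma\delta_t,\ D,\ D/U_t\}.$$

**The climb.** For $t\le n$ we have $U_t=0$, so $\hat c_t\ge(\xi/\mu)\min\{\delta_t,\mu\}$. Since $\delta_t$ decreases and $n\ge T/6$,
$$\mathbb EY_{n+1}\ge\frac{\xi}{36\mu}\sum_{t=1}^T\min\{\delta_t,\mu\}\ge\frac{10^4}{36}\mu\xi T\ge20\mu R.$$
By (4), $Y_{n+1}\ge\mu R$ except with probability $1/7$.

**The slide.** Since $U_t\le\mu/\delta_t\le\mu/\delta_T$, we have $c_tU_t\le\xi$. Hence $X_T\le6\xi T=R/2$ except with probability $1/6$.

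For $t\ge2n$, (3) gives $U_t\ge\mu/\delta_n\ge\mu/(6\delta_T)$, so $c_tU_t\ge\xi/18$. By (4), $X_{3n}\ge\xi n/360$ except with probability $1/7$. For $t\ge4n$, the indices $s\ge3n$ have total weight at least $\delta_T/\delta_n\ge1/6$ in $\bar x_t$. Thus
$$\bar X_t\ge\frac{\xi n}{2160}\ge\frac{R}{155520}\ge4\cdot10^{-6}R.$$

The three failure probabilities sum to less than $1/2$. Lemma 4.3 gives $\mathrm{Err}_T\ge\mu/40>\varepsilon$, a contradiction. This proves (7).

Finally, (7) implies $\min\{\delta_T,\mu\}<10^4\mu^2<\mu$, so $\delta_T<10^4\mu^2$. □

### C.3 Proof of Proposition 5.3

We show that a fast run has its model EMA far from every node, and we place a slope there.

Use the script $E=\mathbb R$, $\ell=v_t=0$, $\kappa_t=1$. Then $b_t=1$ and $\|S_t\|^2\le1/\delta_T$. Since $\sqrt{\delta_T}<100\mu$ by Proposition 5.2,
$$c_t\ge\min\{\gamma\delta_T,D\sqrt{\delta_T}\}\ge\underline c:=\frac{\xi\delta_T}{100\mu}.$$

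**Step 1 (blocks).** Let $m=\lfloor1/(20\delta_T)\rfloor\ge1/(40\delta_T)$. By (3), $7m<T/2$ and $\beta^{7m}\ge1/2$. Fix $t\ge T/2$, and split the last $7m$ indices up to $t$ into consecutive blocks $B_0<\dots<B_6$ of length $m$. Each block has weight at least $m\delta_T/2\ge1/80$ in $\bar x_t$.

By (4) and Lemma 4.2, with probability at least $1/2$ the run on $P$ follows a branch $(\nu_j)$ and
$$\sum_{i\in B_2}\rho_ic_i\ge\frac{m\underline c}{20},\qquad \sum_{i\in B_5}\rho_ic_i\ge\frac{m\underline c}{20}.$$
Work on this event. Write $x[j]=-\langle x,e_{\nu_j}\rangle$, so that
$$x_s[j]=\sum_{j\le i<s}\rho_ic_i\beta^{i-j}\ge0.$$

**Step 2 (distance to the nodes).** Let $k=\min B_4$ and $H=m\underline c/3200$. Consider any node $\nu$.

If $\nu$ is not a strict descendant of $\nu_k$, then $p_\nu[j]=0$ for $j\in B_4$. Keeping only the terms $s\in B_6$ and $i\in B_5$ gives $\bar x_t[j]\ge H$ for these $j$. Hence $\|\bar x_t-p_\nu\|\ge\sqrt m\,H$.

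Otherwise, for $j\in B_1$, define
$$\Lambda_j(x)=x[j]-\beta^{2m}x[j+2m].$$
This functional annihilates $S_{\nu'}$ when $\nu'$ is $\nu_k$ or a descendant of it. By property 1 of Lemma 4.2, $\Lambda_j(p_\nu)=\Lambda_j(p_{\nu_k})$. Moreover,
$$\Lambda_j(x_s)=\sum_{j\le i<\min\{s,\,j+2m\}}\rho_ic_i\beta^{i-j}.$$
This vanishes for $s\in B_0$ and is maximal at $s=k$, where the sum includes all of $B_2$. Therefore $\Lambda_j(x_k-\bar x_t)\ge H$. The functional $m^{-1/2}\sum_{j\in B_1}\Lambda_j$ has norm at most $\sqrt2$, and $\|x_k-p_{\nu_k}\|\le\tau$. It follows that $\|\bar x_t-p_\nu\|\ge\sqrt{m/2}\,H-\tau$.

In both cases, $\|\bar x_t-p_\nu\|\ge\sqrt m\,H/2$.

**Step 3 (the objective).** Suppose that $\sqrt m\,H/2\ge4r_0$. By mollifying a truncated distance function, choose a smooth $\psi$ with values in $[0,1]$ and $\|\nabla\psi\|\le1/r_0$, which vanishes within distance $r_0$ of the nodes and equals $1$ at distance at least $3r_0$. Choose a smooth, nondecreasing, $1$-Lipschitz $\vartheta$ with $|\vartheta|\le2$ and $\vartheta(y)=y$ on $[-1,1]$. With one further coordinate $y$, let
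$$F(x,y)=P(x)+\mu r_0\,\psi(x)\,\vartheta(y/r_0).$$
This is a noiseless problem in $\mathcal P(10,\Delta)$, and the added term does not affect a run that follows a branch.

We have $\partial_yF\ge0$ everywhere, and $\partial_yF=\mu$ within distance $r_0$ of $(\bar x_t,0)$. Since $\lambda r_0^2=\mu$, inequality (1) shows that the stationarity measure at $(\bar x_t,0)$ is at least $\mu$. Averaging over $t\ge T/2$ gives $\mathrm{Err}_T\ge\mu/4>\varepsilon$.

Success therefore requires $\sqrt m\,H<8r_0$. This gives $\xi=O(r_0\mu\sqrt{\delta_T})=O(r_0\mu^2)$. □

## D PROOF OF PROPOSITION 6.1 (UPPER BOUND)

Let $k_t=\delta_t$ when the correction is retained, and $k_t=\sqrt{\delta\delta_t}$ when it is absorbed. In both cases $\sqrt{\delta\delta_t}\le k_t\le\delta_t$ and $\delta T\ge1$. Jensen's inequality gives $\delta_t\|S_t\|\le\sqrt{b_t}$, so clipping is inactive and
$$c_t=\frac{\eta k_t}{\sqrt{b_t}+A}.$$

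**Step 1 (cost of the transient).** By (3), the retained schedule satisfies
$$\sum_{t\le T}k_t\le\delta T+1+\log T\le2\delta T+\log(1/\delta)\le3\delta T.$$
The absorbed schedule satisfies
$$\sum_{t\le T}k_t\le\delta T+2\sqrt{\delta T}\le3\delta T.$$
This is the only step in which the two cases differ. The condition $\delta T\ge801K$ also gives $\Delta\le\eta A\delta T$.

**Step 2 (energy).** We have $b_{t+1}\ge(\beta\delta_{t+1}/\delta_t)b_t$ and $k_{t+1}/k_t\le\sqrt{\delta_{t+1}/\delta_t}$. Hence $c_{t+1}\le c_t/\beta$. For the retained schedule, this is the monotonicity property of Anonymous (2026, Proposition 4.3).

Put $W_t=\mathbb E[c_t\|S_t\|^2]$. Expand $\|S_{t+1}\|^2$ and use (5), $c_t\le\eta k_t/A$ and $\beta\ge1/2$:
$$W_{t+1}\le\beta W_t+2\mathbb E[F(x_t)-F(x_{t+1})]+2\eta Ak_t.$$
Since $W_1\le\eta Ak_1$, summation gives, for $t\le T$,
$$W_t+\delta\sum_{s<t}W_s\le2\Delta+3\eta A\sum_{s\le T}k_s\le B:=11\eta A\delta T.$$
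In particular, $W_t\le B$ and $\sum_{t\le T}W_t\le B/\delta$.

**Step 3 (averaged gradients).** We have $\mathbb E[1/c_t]\le2A/(\eta k_t)$. Cauchy–Schwarz and (3) give
$$\delta_t\mathbb E\|S_t\|\le\sqrt{2AW_t/\eta}\,\big(\delta^{1/2}+\delta^{-1/4}t^{-3/4}\big).$$
Therefore
$$\frac1T\sum_{t\le T}\delta_t\mathbb E\|S_t\|\le\frac1T\sqrt{\frac{2AB}\eta}\,\Big(\sqrt T+4(T/\delta)^{1/4}\Big)\le5\sqrt{22}\,A\sqrt\delta\le24A\sqrt\delta.$$
By orthogonality of martingale differences, replacing each $g_s$ by $\nabla F(x_s)$ in $\delta_tS_t$ costs at most $A\sqrt{\delta_t}$ in expected norm. The average of this cost over $t\le T$ is at most $3A\sqrt\delta$.

**Step 4 (localization).** Let $y_t$ equal $x_s$ with probability $\delta_t\beta^{t-s}$. Its mean is $\bar x_t$, and its variance is at most
$$\sum_{s<t}\delta_t\beta^{t-s}\|x_t-x_s\|^2\le\sum_{s<t}\delta_t\beta^{t-s}(t-s)\sum_{s\le j<t}\|x_{j+1}-x_j\|^2.$$
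Also, $\mathbb E\|x_{j+1}-x_j\|^2\le2\eta\delta_jW_j/A$.

For fixed $j$ and lag $n=t-s$, there are at most $\min\{n,j\}$ pairs with $s\le j<t$. By (3), both $n\delta_t$ and $\delta_j\min\{n,j\}$ are at most $1+n\delta$. Since $\sum_{n\ge1}(1+n\delta)^2\beta^n\le5/\delta$,
$$\frac1T\sum_{t\le T}\mathbb E\|y_t-\bar x_t\|^2\le\frac{10\eta B}{A\delta^2T}=\frac{110\eta^2}{\delta}.$$
Using $y_t$ in the definition of the stationarity measure gives
$$\mathrm{Err}_T\le27A\sqrt\delta+110\lambda\eta^2/\delta=\varepsilon.\qquad\square$$

## E PROOF OF THEOREM 7.2 (RESONANCE)

Normalize $A=10$ and identify $\mathbb R^2$ with $\mathbb C$. Set $\omega=2\pi/N$ and $Q=\frac18\min\{1/\omega,\delta^{-1/2}\}$.

**Step 1 (the script).** Let
$$V^0_t=Q(e^{i\omega t}-1),\qquad v^0_t=V^0_t-\beta V^0_{t-1},\qquad \ell^0=Q(1-\cos\omega-2\delta+i\sin\omega).$$
We have $v^0_{t+1}=(e^{i\omega}-\beta)V^0_t+Q(e^{i\omega}-1)$ and $|V^0_t|^2=-2Q\,\mathrm{Re}\,V^0_t$. Hence
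$$\langle v^0_{t+1},V^0_t\rangle=Q\big\langle e^{i\omega}-1-2(\cos\omega-\beta),\ V^0_t\big\rangle=\langle\ell^0,V^0_t\rangle,$$
which is (6). Both $|v^0_t|$ and $|\ell^0|$ are at most $Q(\omega+2\delta)\le1/4$, because $2\delta\le\theta/N\le\omega$. Take $\kappa_t=\sqrt{1-|v^0_t|^2}$.

**Step 2 (the climb).** First let this script run indefinitely. Then $b_t=1$ and
$$\|S_t\|^2\le4Q^2+1/\delta\le\frac{17}{16\delta}.$$
The unclipped increment has length at most $\frac34\sqrt{17/16}\,D\delta_t/\delta$, which is below $D$ for large $t$. Thus $c_t-\eta_t\delta/(1+\epsilon_0)\to0$.

The height increment is
$$Y_{t+1}-Y_t=\rho_tc_tQ^2\big[(1-\cos\omega-2\delta)(1-\cos\omega t)-\sin\omega\sin\omega t\big].$$
The bracket multiplied by $1-\theta\sin\omega t$ has period average
$$1-\cos\omega-2\delta+\frac\theta2\sin\omega\ \ge\ \frac{2\theta}N-2\delta\ \ge\ \frac\theta N,$$
where we used $\sin\omega\ge4/N$. By the strong law of large numbers, $Y_t/t$ converges almost surely to a constant that is at least
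$$\Gamma:=\frac{aD\sqrt\delta\,Q^2\theta}{11N}.$$
In particular, $\inf_tY_t$ is almost surely finite. Choose $\Delta>0$ such that $\inf_tY_t\ge-\Delta/4$ with probability at least $3/4$.

**Step 3 (the slide).** Let $n$ be the largest multiple of $N$ not exceeding $T/5$. Since $V^0_n=0$, we may replace the script for $t>n$ by $v^0_t=0$ and $\kappa_t=1$ without violating (6). Then $Y_t=Y_n$ for $t\ge n$. Append a slide with $\mu=10^{-6}\Gamma/D\le10^{-6}$.

As $t-n\to\infty$, uniformly in $n$,
$$U_t\to\mu/\delta,\qquad b_t\to1+\mu^2,\qquad \|S_t\|^2\to\mu^2/\delta^2+1/(1-\beta^2),\qquad\delta_t\to\delta.$$
So there are constants $\xi_1>0$ and $0<\xi_2<D$ such that
$$c_tU_t-\min\{\xi_1(1-\theta\sin\omega t),\ \xi_2\}\to0.$$
Because $\theta\le1/2$, there is $\xi_*\in(0,D]$, independent of $T$, with $c_tU_t\in[\xi_*/4,\xi_*]$ once $t-n$ exceeds a constant. Before then, $c_tU_t\le D$.

Set $R=2\xi_*T$. By Chebyshev's inequality, with probability tending to one as $T\to\infty$,
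$$X_T\le R/2,\qquad X_{\lceil3T/5\rceil}\ge\xi_*T/12,\qquad Y_n\ge\Gamma T/10\ge\mu R.$$
For $t\ge4T/5$, the indices $s\ge3T/5$ have weight tending to one in $\bar x_t$. Hence $\bar X_t\ge R/48$ for large $T$. Also $R\ge10^9\sqrt{\mu/\lambda}$ for large $T$.

Lemma 4.3 now gives $\mathrm{Err}_T\ge\mu/40$. The theorem follows from
$$\frac{Q^2\sqrt\delta}{N}\ge\frac1{256\pi^2}\min\Big\{N\sqrt\delta,\ \frac1{N\sqrt\delta}\Big\}.\qquad\square$$
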